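\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\title{A Short Proof of the Complexity Bounds for Cyclotomic
  Fast Fourier Transforms of Length $2^m-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\GF}{\mathrm{GF}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\maketitle

\begin{abstract}
  A cyclotomic fast Fourier transform (CFFT) consists of short
  convolutions followed by a product with a large binary matrix. For
  length $n=2^m-1$ over $\GF(2^m)$, with constants precomputed, Wu and
  Yan showed that $O(n(\log n)^{\log_2\frac32})$ multiplications and
  $O(n^2/(\log n)^{\log_2\frac83})$ additions suffice. In this paper,
  we give a short, self-contained proof of both bounds. It uses no
  estimate for the number of cyclotomic cosets and no structure of the
  binary matrix beyond the factorization that defines the CFFT. We
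  solve that factorization for the binary matrix, and then remove the
  resulting multiplications by passing to binary coordinates. The only
  fast algorithm needed is Karatsuba's, and the argument gives the
  smaller additive bound $O(n^{\log_23}(\log n)^2)$. The improvement is
  asymptotic, and no saving is claimed at practical lengths.
\end{abstract}

\section{Introduction}

Reed--Solomon decoders rely on discrete Fourier transforms (DFTs) over
$\GF(2^m)$, where a multiplication costs much more than an addition.
The cyclotomic fast Fourier transform (CFFT) of Trifonov and Fedorenko
\cite{TF} confines all multiplications to short convolutions. The price
is a product with an $n\times n$ binary matrix $\mat A$, and bounding
the cost of this product is the hard part of the analysis.

For $n=2^m-1$, Wu and Yan \cite{WY} proved that the CFFT can be
evaluated with
\begin{equation}
  \label{eq:WY}
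  O\bigl(n(\log n)^{\log_2\frac32}\bigr)\ \text{multiplications and}\
  O\bigl(n^2/(\log n)^{\log_2\frac83}\bigr)\ \text{additions}.
\end{equation}
They start from the circulant blocks of $\mat A$ \cite{Fed06}, pad them
to a common size, and rearrange the result into a block-circulant
matrix. They then combine a fast convolution with the Four-Russian
algorithm, and estimate the number of cyclotomic cosets in two lemmas.

Other work has also addressed the additions. Savings at concrete
lengths are obtained in \cite{CY,BFT}, and Trifonov \cite{Tri} lowered
the asymptotic count by means that include simultaneous polynomial
reduction. Closest in spirit to our argument are the Frobenius FFTs
\cite{HL,Li}, which run a transform over an extension field on binary
data. They evaluate a binary polynomial at one point of each conjugacy
class, which in the present setting amounts to applying $\mat A^T$.

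In this paper, we derive \eqref{eq:WY} from one observation. The CFFT
writes the DFT matrix as $\mat A$ times a block diagonal matrix, up to
a permutation. Hence any subquadratic DFT algorithm also applies
$\mat A$ quickly, though with multiplications. Since $\mat A$ is
binary, these can be traded for additions at a cost of a factor $m^2$,
which is negligible against a saving of a power of $n$.

The tools are classical: Karatsuba's recursion \cite{KO} in matrix form
\cite{Win}, Bluestein's identity \cite{Blu}, and the simulation of an
extension field in coordinates (see \cite{BCS}, and \cite{Tom} for a
recent use with $\GF(4)$). Each is proved below in the form required.
Our contribution is the short proof obtained by combining them, and we
claim no priority for the fact that the additive bound in
\eqref{eq:WY} can be improved.

\section{Review of Cyclotomic FFTs}
\label{sec:review}

We recall the construction of \cite{TF}. Throughout, $m\ge2$,
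$n=2^m-1$, and $\alpha$ is a primitive element of $K=\GF(2^m)$. The DFT
of $\mat f\in K^n$ is $\mat{Wf}$, where
$\mat W=(\alpha^{jl})_{0\le j,l<n}$. This is a Vandermonde matrix with
distinct nodes, so it is invertible.

The orbits of multiplication by $2$ modulo $n$ are the cyclotomic
cosets. Let the $i$-th coset have size $m_i$ and representative $s_i$.
Then $m_i\mid m$ and $\sum_i m_i=n$. Since
$2^{m_i}s_i\equiv s_i\pmod n$, each $\alpha^{js_i}$ lies in
$\GF(2^{m_i})$. Choose a normal basis $(\gamma_i^{2^s})_{0\le s<m_i}$
of this subfield over $\GF(2)$, and write
$\alpha^{js_i}=\sum_s a_{i,j,s}\gamma_i^{2^s}$ with
$a_{i,j,s}\in\{0,1\}$. Squaring $t$ times gives
\[
  \alpha^{js_i2^t}=\sum_{s=0}^{m_i-1}a_{i,j,s}\,\gamma_i^{2^{s+t}},
  \qquad 0\le t<m_i .
\]
In matrix form, this says
\begin{equation}
  \label{eq:cfft}
  \mat W=\mat{ALP}.
\end{equation}
Here $\mat P$ is the permutation matrix that moves entry
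$s_i2^t\bmod n$ to position $(i,t)$, the matrix $\mat L$ is block
diagonal with blocks $\mat L_i=(\gamma_i^{2^{s+t}})_{0\le s,t<m_i}$,
and $\mat A$ has the entry $a_{i,j,s}$ in row $j$ and column $(i,s)$.
The CFFT first computes the convolutions $\mat v=\mat{LPf}$, and then
computes $\mat{Av}$ by additions alone.

\section{Complexities of CFFTs over $\GF(2^m)$}
\label{sec:complexity}

By a \emph{program} we mean a fixed sequence of steps that starts from
the inputs and $0$. Each step either adds two available values or
multiplies one by a constant of $K$. As in \cite{WY}, we count
operations in $K$, and neither reordering nor the precomputation of
constants is charged. We write $\omega=\log_23$, so that
$\log_2\frac32=\omega-1$ and $\log_2\frac83=3-\omega$.

Both bounds use Karatsuba's recursion for Hankel matrices, that is,
matrices of the form $(h_{j+l})$.

\begin{lem}
  \label{lem:hankel}
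  Any fixed $r\times r$ Hankel matrix over $K$ can be applied by a
  program with at most $3r^\omega$ multiplications and $9r^\omega$
  additions.
\end{lem}

\begin{proof}
  A Hankel matrix of even order splits into Hankel blocks, and in
  characteristic two
  \[
    \begin{pmatrix}\mat H_0&\mat H_1\\ \mat H_1&\mat H_2\end{pmatrix}
    \begin{pmatrix}\mat x\\ \mat y\end{pmatrix}
    =\begin{pmatrix}
      \mat H_1(\mat x+\mat y)+(\mat H_0+\mat H_1)\mat x\\
      \mat H_1(\mat x+\mat y)+(\mat H_1+\mat H_2)\mat y
    \end{pmatrix}.
  \]
  Thus a product of order $2^t$ takes three products with fixed Hankel
  matrices of order $2^{t-1}$ and $3\cdot2^{t-1}$ additions. By
  induction, it takes $3^t$ multiplications and $3(3^t-2^t)$ additions.
  For general $r$, pad the sequence $h$ and the input with zeros to
  reach an order $2^t$ with $r\le2^t<2r$. Then $3^t<3r^\omega$.
\end{proof}

\subsection{Multiplicative Complexity}
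\label{sec:mult}

Each $\mat L_i$ is a Hankel matrix of order $m_i\le m$. By
Lemma~\ref{lem:hankel}, computing $\mat v=\mat{LPf}$ takes at most
\begin{equation}
  \label{eq:mult}
  3\sum_i m_i^{\omega}\le 3m^{\omega-1}\sum_i m_i=3nm^{\omega-1}
\end{equation}
multiplications and at most $9nm^{\omega-1}$ additions. The remaining
stage will use no multiplications.

\subsection{Additive Complexity}
\label{sec:add}

We first show that multiplications can be removed from any program for
a binary matrix.

\begin{lem}
  \label{lem:descent}
  Let $\mat M$ be a binary matrix. If a program applies $\mat M$ to
  vectors over $K$ with $a$ additions and $\mu$ multiplications, then
  another does so with at most $ma+m^2\mu$ additions and no
  multiplications.
\end{lem}

\begin{proof}
  Fix a basis of $K$ over $\GF(2)$ whose first element is $1$. Run the
  program on a \emph{binary} vector $\mat x$, storing each value as its
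  $m$ coordinates. The input $x_l$ is stored as $(x_l,0,\dots,0)$. An
  addition becomes $m$ additions of bits. Multiplication by a constant
  is $\GF(2)$-linear, so it becomes a product with a fixed binary
  $m\times m$ matrix and takes at most $m^2$ additions of bits. Since
  $\mat{Mx}$ is binary, it appears in the first coordinates of the
  outputs.

  We now have a program of at most $ma+m^2\mu$ steps, all additions,
  that computes $\mat{Mx}$ for binary $\mat x$. Give it inputs from $K$
  instead. The map it computes is $K$-linear and agrees with $\mat M$
  on the unit vectors, so it is $\mat M$.
\end{proof}

It remains to find a fast program for $\mat A$, with multiplications
allowed. Since $\mat W$ is invertible, so is $\mat L$ by
\eqref{eq:cfft}. Bluestein's identity
$jl=\binom{j+l}2-\binom j2-\binom l2$ gives $\mat W=\mat{DHD}$, where
$\mat D$ is diagonal with entries $\alpha^{-\binom j2}$ and
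$\mat H=\bigl(\alpha^{\binom{j+l}2}\bigr)$ is Hankel. Therefore
\begin{equation}
  \label{eq:key}
  \mat A=\mat W\mat P^{-1}\mat L^{-1}
        =\mat{DHD}\,\mat P^{-1}\mat L^{-1}.
\end{equation}
The block diagonal matrix $\mat L^{-1}$ has at most $m$ nonzero entries
in each row, so it takes at most $nm$ operations of each kind. The two
factors $\mat D$ take $2n$ multiplications, and $\mat H$ takes
$O(n^\omega)$ operations by Lemma~\ref{lem:hankel}. As
$m=\log_2(n+1)$, the total is $O(n^\omega)$. By
Lemma~\ref{lem:descent}, $\mat{Av}$ can be computed with
$O(m^2n^\omega)$ additions and no multiplications. Together with
Sec.~\ref{sec:mult}, this proves the following.

\begin{thm}
  \label{thm:main}
  Let $m\ge2$ and $n=2^m-1$. For any choice of coset representatives
  and normal bases, the $n$-point CFFT over $\GF(2^m)$ can be
  evaluated, with precomputed constants, using at most
  $3nm^{\log_2\frac32}$ multiplications and $O(m^2n^{\log_23})$
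  additions. The product $\mat{Av}$ uses additions only.
\end{thm}

Both bounds in \eqref{eq:WY} follow, because $m=\log_2(n+1)$ and
$\omega<2$ give
\[
  \frac{m^2n^\omega}{n^2/m^{3-\omega}}
  =\frac{m^{5-\omega}}{n^{2-\omega}}\longrightarrow0 .
\]
So does the bound $O(n^2/(\log n)^{\log_2\frac83})$ of \cite{WY} on
the total complexity, in which a multiplication counts as $2m-1$
additions.

\subsection{Discussions}
\label{sec:discussion}

The proof in \cite{WY} saves only a power of $\log n$ over the
quadratic count, so it must keep track of factors of $m$. This is why
it needs the block structure of $\mat A$, the Four-Russian algorithm
and the number of cosets. In \eqref{eq:key}, Karatsuba's recursion acts
at length $n$ and saves a power of $n$, so the crude factor $m^2$ does
no harm. The only facts about coset sizes that enter our counts are
$m_i\le m$ and $\sum_i m_i=n$.

Simultaneous reduction also gives a subquadratic bound. Up to a binary
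block diagonal factor, $\mat A^T$ reduces a polynomial modulo the
minimal polynomials of the $\alpha^{s_i}$ (compare
\cite[Sec.~III]{Fed11}). In its textbook form, that route needs fast
multiplication, fast division, a remainder tree, and a passage from
$\mat A^T$ to $\mat A$. Of these, we use only fast multiplication, in
the form of Lemma~\ref{lem:hankel}, which the convolutions require in
any case. (We have not had access to the full text of \cite{Tri}, so
this comparison concerns the textbook method.)

Any other program for $\mat W$ may replace $\mat{DHD}$ in
\eqref{eq:key}. For every $m$, the first algorithm of Gao and Mateer
\cite{GM} evaluates a polynomial of degree less than $2^m$ at all
points of $K$. It is a program in our sense, with $O(m2^m)$
multiplications and $O(m^22^m)$ additions. Including $\mat L^{-1}$, we
may then take $\mu=O(nm)$ and $a=O(nm^2)$ in Lemma~\ref{lem:descent}.
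The CFFT of length $2^m-1$ can therefore be evaluated with
$O(n(\log n)^3)$ additions and the same multiplication count
\eqref{eq:mult}. Theorem~\ref{thm:main} does not depend on this remark.

\section{Implementation of the Addition Network}

The proof describes the network for $\mat{Av}$ explicitly. Draw the
circuit for \eqref{eq:key}, with the recursion of
Lemma~\ref{lem:hankel} in place of $\mat H$. Replace each wire by $m$
wires, each adder by $m$ adders, and each constant multiplier by the
adders for its binary $m\times m$ matrix. Every new wire carries a
whole element of $K$. Each entry of $\mat v$ enters on the first wire
of its group, the other input wires are set to zero, and the first wire
of each output group carries an entry of $\mat{Av}$. The constants in
\eqref{eq:key} only determine the wiring, and no multiplication by them
is performed.

This network serves an asymptotic purpose. For $m=12$, the allowance of
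$m^2$ additions for each of the $3^{12}$ multiplications used for
$\mat H$ already exceeds $n^2$. At such lengths we claim no advantage
over the networks of \cite{WY,CY}.

\end{document}
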